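# Archetypal Collaborative Filtering in Polynomial Time from O(log K) Random Ratings per User, Given Enough Users

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Archetypal analysis (AA) describes each user of a recommender system as a convex combination of $K$ extreme users. Low rank completion needs a number of ratings per user proportional to $K$. We show that convexity reduces this number exponentially when users are plentiful. Consider any bounded matrix with $M$ items and $N\ge\max\{M,\mathrm{poly}(K/\varepsilon)\}$ users, each of whom rates $\mathrm{poly}(1/\varepsilon)(\log K+K\sqrt{M/N}\log^2N)$ uniformly random items. We give a polynomial time algorithm whose expected mean squared error is at most $\varepsilon$ above that of the globally optimal AA model of the complete matrix. The output is a completed matrix, which need not itself be an AA model. No generative model, pure users, separation or incoherence is assumed. The term $\log K$ is necessary for every algorithm. For $N\ge K^2$, the term $K\sqrt{M/N}$ is necessary, up to logarithmic factors, for polynomial predictors of polylogarithmic degree.

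## 1. INTRODUCTION

Factor models for collaborative filtering approximate the ratings $\boldsymbol x_n\in[0,1]^M$ of user $n=1,\dots,N$ by

$$\boldsymbol x_n\approx\sum_{k=1}^K s_{k,n}\boldsymbol a_k. \tag{1.1}$$

The constraints on the weights determine how much must be learned about each user. In SVD a user has $K$ free coefficients, while in K-means a user is a label of $\log_2K$ bits. Archetypal analysis [1] takes the weights from the simplex. A convex combination of bounded vectors is well approximated by an average of a few of them. At fixed accuracy, an AA user therefore also carries only $O(\log K)$ bits.

Mørup and Hansen [2] extended AA to missing values. On the MovieLens data it predicted about as well as SVD and NMF, and better than K-means. Their optimization is local, and they give no guarantee for it. This raises the question of whether an efficient method can reach the accuracy of the best AA model from as few ratings per user as a cluster label requires. The difficulty is that the archetypes are unknown, and two users with so few ratings will rarely have rated a common item.

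Later work on AA is surveyed in [3]. Related models with missing entries have been analyzed under identifiability conditions [4, 5]. Exhaustive least squares can exploit short descriptions of the users [6], but it is not known to be computable efficiently. Max-norm and trace-norm methods [7] are efficient, and their guarantees for (1.1) need order $K$ ratings per user. The mixture method of [8] also needs a number polynomial in $K$. Two ratings per user can reveal the item subspace [9], but they do not locate a user within it.

For matrices with entries in $[0,1]$ and uniformly sampled items, we prove the following.

- If $N\ge\max\{M,\mathrm{poly}(K/\varepsilon)\}$, the optimal AA error can be matched within $\varepsilon$ in polynomial time from $O(\varepsilon^{-12}(\log K+K\sqrt{M/N}\log^2N))$ ratings per user.
- The same completion preserves the errors of all $K$-archetype models at once, up to a common offset and an expected deviation $\varepsilon$.
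- At constant accuracy, the first term is necessary for all algorithms. For $N\ge K^2$, the second is necessary for low degree predictors up to logarithmic factors.

To our knowledge, this is the first polynomial time guarantee for AA with missing values in which the number of ratings per user is logarithmic in $K$.

Several ingredients have precedents. Liu and Li [10] introduced nested projections of tensor powers to cluster separated mixtures, and [11] develops them for other finite mixtures. Fitting successive residuals is the idea behind weak regularity [12] and dictionary approximation from complete data [13]. Pythagorean guarantees of the kind we obtain appear in [14].

In our setting the users form an arbitrary cloud, so the projections may discard almost all of a user's tensor power. The new step is to show that an inverse polynomial remnant is enough to reduce that user's error by an amount independent of $K$.

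## 2. ARCHETYPAL ANALYSIS AND THE COMPLETION OF SPARSE RATINGS

We give $\mathbb R^M$ the inner product $\langle u,v\rangle=M^{-1}\sum_iu_iv_i$ and write $uv^*$ for the operator $h\mapsto\langle v,h\rangle u$. The mean over users is $\operatorname{avg}_n$. For a rating matrix, $\|\boldsymbol X\|^2=\operatorname{avg}_n\|\boldsymbol x_n\|^2$ is the mean squared entry. The optimal AA error is

$$\mathrm{AA}_K(\boldsymbol X)=\min_{\boldsymbol C,\boldsymbol S}\|\boldsymbol X-\boldsymbol{XCS}\|^2,$$

where $\boldsymbol C\in\mathbb R^{N\times K}$ and $\boldsymbol S\in\mathbb R^{K\times N}$ are non-negative with unit column sums. We compete with the larger class

$$\mathcal M_K=\{(\boldsymbol A,\boldsymbol S):\ \|\boldsymbol a_k\|\le1\text{ for }k\le K,\ \ |\boldsymbol s_n|_1\le1\text{ for }n\le N\}.$$

It contains AA and K-means. It also contains the missing value model of [2], whose archetypes are entrywise weighted means of observed ratings.

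The matrix $\boldsymbol X\in[0,1]^{M\times N}$ is fixed and arbitrary. A *rating* of user $n$ is a pair $(i,y)$, where $i$ is a uniformly random item, $y\in[0,1]$ and $\mathbb E[y\mid i]=x_{i,n}$. Exact observation, $y=x_{i,n}$, is a special case. Each user supplies $m$ ratings, and all ratings are independent. We count real arithmetic operations, with Gaussian sampling and symmetric eigendecomposition at their usual costs.

| Method | Ratings per user | Polynomial time |
|---|---|---|
| Max-norm completion [7] | $O(K)$ | yes |
| NESTEDPURSUIT (Theorem 1) | $O(\log K+K\sqrt{M/N}\log^2N)$ | yes |
| Any method (Theorem 2) | $\Omega(\log K)$ | not required |
| Degree $D$ predictors (Theorem 3) | $K\sqrt{M/N}/(D+1)^{O(1)}$ needed | not required |

**Table 1.** Ratings for a small constant excess error over $\mathrm{AA}_K$, when $N\ge\max\{M,\mathrm{poly}(K)\}$ and $M\ge\log_2K$.

### 2.1. The NESTEDPURSUIT algorithm

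Let $K\ge2$, $0<\varepsilon\le1$ and $\theta=\varepsilon/12$. Let $J$ be the least even integer with $\theta^{J-1}\le1/K$. Set

$$\rho=10^{-4}\theta^5,\qquad b=\Big\lceil\frac8{\rho\theta}\Big\rceil,\qquad \tau_0=\frac{\theta^2}{5K},\qquad \tau=\frac{\theta^{3J}}{8J^2},$$

$$b_0=\big\lceil c_0\tau_0^{-1}\sqrt{M/N}\log^2N\big\rceil,\qquad N'=\big\lceil160J(\tau\tau_0)^{-4}\big\rceil .$$

We have $2\le J\le3+\log K$ and $\theta^J>\theta^3/K$. Hence $1/\tau$ and $N'$ are bounded by fixed powers of $K/\varepsilon$. In this section we assume

$$N\ge\max\{M,(K/\varepsilon)^{c_1}\}, \tag{2.1}$$

where $c_0$ and $c_1$ are sufficiently large absolute constants.

The algorithm starts from $\hat{\boldsymbol X}=\boldsymbol0$ and runs $b$ rounds. It returns the estimate held at the start of a uniformly random round.

Within a round, let $r_n=\boldsymbol x_n-\hat{\boldsymbol x}_n\in[-1,1]^M$ be the unknown residual. A rating $(i,y)$ of user $n$ gives a *probe* $v=M(y-\hat x_{i,n})e_i$, where $e_i$ is the coordinate vector. Since $\langle v,h\rangle=(y-\hat x_{i,n})h_i$, we have

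$$\mathbb Ev=r_n,\qquad \mathbb E\,vv^*\preceq I,\qquad\|v\|^2\le M. \tag{2.2}$$

Every probe uses a fresh rating. A round has four steps.

**Step 1.** Each user forms two averages $v_n,v_n'$ of $b_0$ probes. Let $\hat Q$ be the symmetric part of $\operatorname{avg}_nv_nv_n'^*$. Let $U$ be the span of its eigenvectors with eigenvalue at least $2\tau_0$, and let $P$ be the orthogonal projection onto $U$.

**Step 2.** We build spaces $V_0=\mathbb R$ and $V_l\subseteq V_{l-1}\otimes U\subseteq U^{\otimes l}$, with orthogonal projections $\Pi_l$ onto them. For $l=1,\dots,J$, draw $N'$ users uniformly and independently. Each uses $2l$ single probes to form two independent copies $\hat\psi,\hat\psi'$ of

$$\Pi_{l-1}(Pv_1\otimes\dots\otimes Pv_{l-1})\otimes Pv_l.$$

Let $\hat T_l$ be the positive semidefinite operator on $V_{l-1}\otimes U$ nearest in Frobenius norm to the sample mean of $\hat\psi\hat\psi'^*$. Let $V_l$ be the span of its eigenvectors with eigenvalue at least $\tau$.

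**Step 3.** Each user starts from $f_0=1$. For $l=1,\dots,J$, define a symmetric operator $G_l$ on $U$ by

$$\langle w,G_lw\rangle=\langle f_{l-1}\otimes w,\ \hat T_l(f_{l-1}\otimes w)\rangle,$$

and put $\Sigma_l=G_l/\operatorname{tr}G_l$, with $0/0=0$. Then form $w_l=P\bar v_l+g_l$, where $\bar v_l$ averages $b$ probes and $g_l\sim\mathcal N(0,I_U/b)$ is independent. Set $f_l=\Pi_l(f_{l-1}\otimes w_l)$. Finally let $\bar\Sigma_n=J^{-1}\sum_l\Sigma_l$, extended by zero on $U^\perp$.

**Step 4.** Each user forms one more average $\bar v$ of $b$ probes and updates

$$\hat{\boldsymbol x}_n\leftarrow\operatorname{clip}_{[0,1]}(\hat{\boldsymbol x}_n+B_n\bar v),\qquad B_n=\tfrac12(\bar\Sigma_n+\hat{\boldsymbol x}_n\hat{\boldsymbol x}_n^*).$$

If $\dim U>1/\tau_0$, if some $\dim V_l>2/\tau$, or if Step 2 draws any user twice in the round, we go directly to Step 4 with all $\bar\Sigma_n=0$.

Each $V_l$ is stored by an orthonormal basis in the coordinates of $V_{l-1}\otimes U$, a space of dimension at most $2/(\tau\tau_0)$. No full tensor is formed, and the running time is polynomial in $M,N,K$ and $1/\varepsilon$. Each user spends at most

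$$b\,\big(2b_0+2J+(J+1)b\big)=O\big(\varepsilon^{-12}(\log K+K\sqrt{M/N}\log^2N)\big) \tag{2.3}$$

ratings.

To interpret Step 3, suppose that the residuals take $K$ equally frequent orthonormal values $a_k$ and that the estimates are exact. Then $\Sigma_l$ averages the operators $a_ka_k^*$ with weights proportional to $\prod_{j<l}\langle w_j,a_k\rangle^2$. These weights concentrate on the user's own type after $O(\log K)$ batches.

In Sections 2.2–2.4 we fix a round and condition on all earlier rounds.

### 2.2. Accuracy of the nested subspaces

Let $Q=\operatorname{avg}_nr_nr_n^*$, so that $\operatorname{tr}Q\le1$.

**Lemma 1.** *With probability at least $9/10$, we have $\dim U\le1/\tau_0$ and $\langle h,Qh\rangle\le5\tau_0\|h\|^2$ for all $h\perp U$.*

*Proof.* We use the following inequality [15]. If $\Xi=\sum_n\Xi_n$ is a sum of independent centered $M\times M$ matrices, then

$$(\mathbb E\|\Xi\|_{op}^2)^{1/2}=O\big(\sigma\sqrt{\log2M}+\mu\log2M\big),$$

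where $\sigma^2=\max\{\|\mathbb E\,\Xi\Xi^*\|_{op},\|\mathbb E\,\Xi^*\Xi\|_{op}\}$ and $\mu^2=\mathbb E\max_n\|\Xi_n\|_{op}^2$.

Take $\Lambda=(Q+\tau_0I)^{-1/2}$ and $\Xi_n=N^{-1}\Lambda(v_nv_n'^*-r_nr_n^*)\Lambda$. By (2.2),

$$\mathbb E\|\Lambda v_n\|^2\le\frac{1+M/b_0}{\tau_0},\qquad \operatorname{avg}_n\mathbb E\,v_nv_n^*\preceq Q+I/b_0 .$$

Independence of $v_n$ and $v_n'$, together with $M\le N$, gives

$$\sigma^2\le\frac1{N\tau_0}\Big(1+\frac M{b_0}\Big)\Big(1+\frac1{b_0\tau_0}\Big)\le\frac2{N\tau_0^2}+\frac2{c_0\log^2N}.$$

Let $q$ be the largest multiplicity of an item in any of the $2N$ batches. Every batch average has squared norm at most $qM/b_0$. The Chernoff and union bounds give $(\mathbb Eq^2)^{1/2}=O(b_0/M+\log N)$. Therefore

$$\mu=O\Big(\frac1{N\tau_0}+\frac{M\log N}{Nb_0\tau_0}\Big)=O\Big(\frac1{N\tau_0}+\frac1{c_0\log N}\Big).$$

For large $c_0$ and $c_1$, Markov's inequality gives $\|\Xi\|_{op}\le1/2$ with probability at least $9/10$. On this event,

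$$\tfrac12Q-\tfrac12\tau_0I\preceq\hat Q\preceq\tfrac32Q+\tfrac12\tau_0I .$$

Thus $\langle h,Qh\rangle\ge\tau_0$ for unit vectors $h\in U$, and $\langle h,Qh\rangle\le5\tau_0$ for unit vectors $h\perp U$. The dimension bound follows from $\operatorname{tr}Q\le1$. □

Define

$$z_n=Pr_n,\qquad\psi_{l,n}=\big(\Pi_{l-1}z_n^{\otimes(l-1)}\big)\otimes z_n,\qquad T_l=\operatorname{avg}_n\psi_{l,n}\psi_{l,n}^*.$$

Then $\operatorname{tr}T_l\le1$. Because the spaces are nested, $\Pi_l\psi_{l,n}=\Pi_lz_n^{\otimes l}$. Call the round *good* if the conclusions of Lemma 1 hold, Step 2 is completed, and

$$\|\hat T_l-T_l\|_{op}\le\tau\tau_0/2\qquad(l=1,\dots,J). \tag{2.4}$$

**Lemma 2.** *A round is good with probability at least $1/2$.*

*Proof.* Condition on an outcome of Step 1 as in Lemma 1. First consider the process in which a user who is drawn again simply supplies further fresh ratings.

Condition on the earlier levels and suppose that $\dim V_{l-1}\le2/\tau$. We have $\mathbb E\,\hat\psi\hat\psi'^*=T_l$. For a given user, a tensor product of independent projected probes has second moment operator at most $I$. Hence

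$$\mathbb E\|\hat\psi\|^2\le\dim(V_{l-1}\otimes U)\le2/(\tau\tau_0).$$

Projection onto the positive semidefinite cone does not increase the Frobenius distance to $T_l$. It follows that

$$\mathbb E\|\hat T_l-T_l\|_F^2\le\frac4{(\tau\tau_0)^2N'} .$$

So (2.4) fails at level $l$ with probability at most $1/(10J)$. If it holds, then $\langle h,T_lh\rangle\ge\tau/2$ for unit vectors $h\in V_l$. This gives $\dim V_l\le2/\tau$ and continues the induction.

This process agrees with the algorithm unless some user is drawn twice. By (2.1), that has probability at most $(JN')^2/N\le1/10$. The three failure probabilities sum to at most $3/10$. □

### 2.3. Which users survive the projections

Call user $n$ *captured* if $\|\Pi_Jz_n^{\otimes J}\|\ge\theta^J/2$. The correlation that $K$ archetypes can still have with the residuals is

$$\Gamma=\sup_{\|a_1\|,\dots,\|a_K\|\le1}\ \operatorname{avg}_n\max_k|\langle a_k,r_n\rangle| .$$

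**Lemma 3.** *In a good round, the fraction of captured users is at least $\Gamma-3\theta$.*

*Proof.* Fix $a\in U$ with $\|a\|\le1$. Let $\mathcal G$ be the set of users who satisfy $|\langle a,z_n\rangle|\ge\theta$ but are not captured, and put $\gamma=|\mathcal G|/N$. Telescoping gives

$$z_n^{\otimes J}-\Pi_Jz_n^{\otimes J}=\sum_{l=1}^J(\psi_{l,n}-\Pi_l\psi_{l,n})\otimes z_n^{\otimes(J-l)}. \tag{2.5}$$

Let $h_l$ be the projection of $a^{\otimes l}$ onto the orthogonal complement of $V_l$ in $V_{l-1}\otimes U$. The definition of $V_l$ and (2.4) give

$$\operatorname{avg}_n\langle h_l,\psi_{l,n}\rangle^2=\langle h_l,T_lh_l\rangle\le2\tau .$$

Pair (2.5) with $a^{\otimes J}$. Since $J$ is even, the left side is at least $\theta^J/2$ for $n\in\mathcal G$. The right side is at most $\sum_l|\langle h_l,\psi_{l,n}\rangle|$. Summing over $\mathcal G$ and applying Cauchy–Schwarz, we obtain

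$$\gamma\theta^J/2\le J\sqrt{2\tau\gamma},\qquad\text{so}\qquad\gamma\le8J^2\tau\theta^{-2J}=\theta^J\le\theta/K .$$

Now take any $a_1,\dots,a_K$ in the unit ball and apply this bound to each $Pa_k$. If $\kappa$ is the fraction of captured users, then

$$\operatorname{avg}_n\max_k|\langle a_k,z_n\rangle|\le2\theta+\kappa .$$

By Lemma 1, the components outside $U$ satisfy

$$\operatorname{avg}_n\max_k|\langle a_k,r_n-z_n\rangle|\le\Big(\sum_k\langle(I-P)a_k,Q(I-P)a_k\rangle\Big)^{1/2}\le\sqrt{5K\tau_0}=\theta .$$

Hence $\Gamma\le3\theta+\kappa$. □

### 2.4. Progress of a captured user

A captured user may retain only an inverse polynomial part of its tensor power. The next lemma spreads this loss over the $J$ levels, which removes the dependence on $K$.

**Lemma 4.** *Condition on Steps 1 and 2 of a good round. Every captured user satisfies $\mathbb E\langle r_n,\bar\Sigma_nr_n\rangle\ge\rho/2$.*

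*Proof.* We begin with a scalar estimate. Let $\xi=1+\eta+g$, where $\eta$ is centered with variance at most $s^2$, and $g\sim\mathcal N(0,s^2)$ is independent, with $s>0$. For $t\le1/2$, the bound on the Gaussian density and Chebyshev's inequality give

$$\Pr(|\xi|\le t)\le\min\{t/s,\,8s^2\}\le(t/s)^{2/3}(8s^2)^{1/3}=2t^{2/3}.$$

The final bound is trivial for $t>1/2$. Thus

$$\mathbb E\log|\xi|\ge-\int_0^\infty2e^{-2u/3}\,du=-3. \tag{2.6}$$

*The final state is not too small.* Write $z=z_n$ and

$$F_l=\Pi_J\big(w_1\otimes\dots\otimes w_l\otimes z^{\otimes(J-l)}\big).$$

Then $\|F_0\|\ge\theta^J/2$ and $F_J=f_J$. Given $w_1,\dots,w_{l-1}$, there is a linear map $\Phi$ on $U$ with $F_l=\Phi w_l$ and $F_{l-1}=\Phi z$.

Suppose $F_{l-1}\ne0$ and put $h=\Phi^*F_{l-1}/\|F_{l-1}\|^2$. We have $\langle h,z\rangle=1$ and $\|F_l\|\ge\|F_{l-1}\|\,|\langle h,w_l\rangle|$. By (2.2), the variable $\langle h,w_l\rangle$ has the form of $\xi$ with $s^2=\|h\|^2/b$. By induction all $F_l$ are almost surely nonzero, and (2.6) yields

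$$\mathbb E\log\|f_J\|\ge\log(\theta^J/2)-3J. \tag{2.7}$$

*Each level is controlled by $\Sigma_l$.* Put $T_0=\hat T_0=1$ and $Z_l=\langle f_l,\hat T_lf_l\rangle$. Then $Z_0=1$, and $Z_l\ge\tau\|f_l\|^2$ because $f_l\in V_l$.

Sum the quadratic form of $G_l$ over an orthonormal basis of $U$. Using $\|z_n\|\le1$ for all users, $\dim U\le1/\tau_0$ and (2.4), we get

$$\operatorname{tr}G_l\le\langle f_{l-1},T_{l-1}f_{l-1}\rangle+\tfrac\tau2\|f_{l-1}\|^2\le Z_{l-1}+\tau\|f_{l-1}\|^2\le2Z_{l-1}.$$

On $V_{l-1}\otimes U$, the map $\Pi_l$ is a spectral projection of $\hat T_l\succeq0$. Hence

$$Z_l\le\langle w_l,G_lw_l\rangle\le2Z_{l-1}\langle w_l,\Sigma_lw_l\rangle .$$

Multiplying over the levels gives $\prod_l\big(2\langle w_l,\Sigma_lw_l\rangle\big)\ge\tau\|f_J\|^2$.

*Conclusion.* The arithmetic–geometric mean inequality, Jensen's inequality and (2.7) now give

$$\mathbb E\,\frac1J\sum_l\langle w_l,\Sigma_lw_l\rangle\ge\frac{e^{-6}}2\Big(\frac{\tau\theta^{2J}}4\Big)^{1/J}=\frac{e^{-6}\theta^5}{2(32J^2)^{1/J}}\ge\rho,$$

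since $(32J^2)^{1/J}\le12$ for $J\ge2$.

The operator $\Sigma_l$ is determined before $w_l$ is drawn, and its trace is at most one. The vector $w_l$ has mean $z$ and covariance at most $2I/b$. Therefore $\mathbb E\langle z,\bar\Sigma_nz\rangle\ge\rho-2/b\ge\rho/2$. Finally, $\langle z,\bar\Sigma_nz\rangle=\langle r_n,\bar\Sigma_nr_n\rangle$. □

## 3. RESULTS

**Completion in polynomial time:** The output behaves approximately like an orthogonal projection of the data onto a space containing every $K$-archetype model.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $K\ge2$, $0<\varepsilon\le1$ and $\boldsymbol X\in[0,1]^{M\times N}$, with $N\ge\max\{M,(K/\varepsilon)^c\}$. Suppose each user supplies*

$$m\ge c\,\varepsilon^{-12}\big(\log K+K\sqrt{M/N}\log^2N\big)$$

*independent ratings of uniformly random items. Then* NESTEDPURSUIT *runs in time polynomial in $M,N,K,1/\varepsilon$, and its output satisfies*

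$$\mathbb E\sup_{(\boldsymbol A,\boldsymbol S)\in\mathcal M_K}\Big|\,\|\boldsymbol X-\boldsymbol{AS}\|^2-\|\boldsymbol X-\hat{\boldsymbol X}\|^2-\|\hat{\boldsymbol X}-\boldsymbol{AS}\|^2\Big|\le\varepsilon. \tag{3.1}$$

*In particular, $\mathbb E\|\boldsymbol X-\hat{\boldsymbol X}\|^2\le\mathrm{AA}_K(\boldsymbol X)+\varepsilon$.*

*Proof.* The running time and the number of ratings were bounded in Section 2.1. At the start of a round, put $\mathcal E=\operatorname{avg}_n\|r_n\|^2$ and $\Delta=\operatorname{avg}_n|\langle r_n,\hat{\boldsymbol x}_n\rangle|$.

In every round, good or not, $B_n\succeq0$ and $\operatorname{tr}B_n\le1$. Thus $B_n^2\preceq B_n$ and $\operatorname{tr}B_n^2\le1$. Clipping cannot increase the error. Given Steps 1–3, the new residual therefore satisfies

$$\mathbb E\|r_n^{+}\|^2\le\|r_n-B_nr_n\|^2+1/b\le\|r_n\|^2-\langle r_n,B_nr_n\rangle+1/b .$$

Average over users and apply Lemmas 2–4. Conditionally on the earlier rounds,

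$$\mathcal E-\mathbb E\,\mathcal E^{+}\ \ge\ \frac\rho8(\Gamma-3\theta)_++\frac{\Delta^2}2-\frac1b\ \ge\ \frac\rho8(\Gamma+\Delta-5\theta).$$

The last step uses $\Delta^2\ge\theta(\Delta-\theta)_+$, $\rho\le\theta$ and $1/b\le\rho\theta/8$.

Sum over the $b$ rounds and use $0\le\mathcal E\le1$. At the start of a uniformly random round,

$$\mathbb E(\Gamma+\Delta)\le5\theta+\frac8{\rho b}\le6\theta .$$

The expression inside the absolute value in (3.1) equals $2\operatorname{avg}_n\langle r_n,\hat{\boldsymbol x}_n-\boldsymbol{As}_n\rangle$. Its absolute value is at most $2(\Delta+\Gamma)$ for every model in $\mathcal M_K$. Since $12\theta=\varepsilon$, this proves (3.1). For the last claim, insert an optimal AA model and use $\|\hat{\boldsymbol X}-\boldsymbol{AS}\|^2\ge0$. □

If also $N\ge MK^2\log^4N$, then $O(\varepsilon^{-12}\log K)$ ratings per user suffice. The supremum in (3.1) lies inside the expectation, so it covers models fitted to the observed ratings. The difference in error between any two such models on the unseen matrix $\boldsymbol X$ can be read from $\hat{\boldsymbol X}$ with expected deviation at most $2\varepsilon$.

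**Necessity of the logarithm:** No number of users can remove the first term. The lower bounds below use exact observations.

**Theorem 2.** *Let $K\ge2$, $d=\lfloor\log_2K\rfloor\le M$ and $m\le d/2$. For every $N$ and every algorithm, there is a binary $\boldsymbol X$ with $\mathrm{AA}_K(\boldsymbol X)=0$ and $\mathbb E\|\boldsymbol X-\hat{\boldsymbol X}\|^2\ge1/12$.*

*Proof.* Divide the items into $d$ groups whose sizes differ by a factor of at most two. Give each user an independent fair bit for each group, and use it as the rating of all items in that group. There are at most $K$ distinct columns, so the AA error is zero.

Each user leaves at least half of the groups unrated, and these contain at least a third of the items. Their bits are independent of all observations, so each such entry contributes expected error at least $1/4$. Some realization of $\boldsymbol X$ has at least the average error. □

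**Linear predictors:** The gain requires a nonlinear use of each user's ratings. Let $K/2$ be a power of two dividing $M$, and take orthogonal sign vectors $h_1,\dots,h_{K/2}$. Draw a new user uniformly from the $K$ profiles $(\boldsymbol1\pm h_k)/2$. The covariance of this user has $K/2$ equal nonzero eigenvalues with sum $1/4$.

Consider any rule, fixed before the user is drawn, that is affine in the ratings once the rated items are given. For fixed items, its predictions lie in an affine space of dimension at most $m$. Its error is therefore at least $(1-2m/K)/4$. This includes least squares and ridge regression on perfectly known item factors.

**Necessity of the second term for low degree predictors:** A predictor has *degree $D$* if, for every fixed choice of rated positions, each output entry is a polynomial of degree at most $D$ in the ratings of all users. Its dependence on the positions is unrestricted.

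We use the cumulant method of Schramm and Wein [16]. Conditioning on the labels follows Even, Giraud and Verzelen [17], who obtain an analogous barrier for Gaussian clustering.

**Theorem 3.** *Let $K\ge2$, $D\ge1$, $N\ge K^2$ and*

$$m\le\frac{K\sqrt{M/N}}{6(D+1)^{17}} .$$

*There is a distribution on binary matrices with $\mathbb E\,\mathrm{AA}_K(\boldsymbol X)\le3/16$ for which every degree $D$ predictor has $\mathbb E\|\boldsymbol X-\hat{\boldsymbol X}\|^2\ge0.24$.*

*Proof.* Let $H=\lfloor K/2\rfloor$. Draw independent uniform signs $a_{i,k}$ and $\xi_n$, and independent uniform labels $k_n\in\{1,\dots,H\}$. Put $W_{i,n}=\xi_na_{i,k_n}$. Independently for each entry $e$, let $Y_e$ equal $W_e$ with probability $1/2$, and an independent uniform sign $\zeta_e$ otherwise. Set $x_e=(1+Y_e)/2$.

The predictor $(1+W_e/2)/2$ has expected error $3/16$ and at most $K$ distinct columns. Replacing each of these columns by the mean of its users cannot increase the error, and it gives a feasible AA model. This proves the first claim.

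*Reduction to cumulants.* Fix the observed set $\Omega$ and an entry $e_0\notin\Omega$. Write a degree $D$ predictor of $Y_{e_0}$ as $f=\sum_\alpha f_\alpha Y^\alpha$, where $\alpha\subseteq\Omega$, $|\alpha|\le D$ and $Y^\alpha=\prod_{e\in\alpha}Y_e$. Then

$$\mathbb E[f\mid\zeta]=\sum_\beta g_\beta\zeta^\beta,\qquad g_\beta=\sum_{\alpha\supseteq\beta}2^{-|\alpha|}f_\alpha\,\mathbb EW^{\alpha\setminus\beta}.$$

Jensen's inequality gives $\sum_\beta g_\beta^2\le\mathbb Ef^2$.

Let $\kappa_\beta$ be the joint cumulant of the variables $W_e$ with $e\in\beta\cup\{e_0\}$. The moment–cumulant identity

$$\mathbb E[W_{e_0}W^\alpha]=\sum_{\beta\subseteq\alpha}\kappa_\beta\,\mathbb EW^{\alpha\setminus\beta}$$

shows that $2\,\mathbb E[Y_{e_0}f]=\mathbb E[W_{e_0}f]=\sum_\beta\kappa_\beta g_\beta$. Completing the square gives

$$\mathbb E(Y_{e_0}-f)^2\ge1-\frac14\sum_{\beta\subseteq\Omega,\ |\beta|\le D}\kappa_\beta^2. \tag{3.2}$$

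*Size of a cumulant.* Regard $\beta\cup\{e_0\}$ as a bipartite graph with $t$ edges, $u$ users and $v$ items. Flipping the sign of a row or column preserves the law of $W$. So $\kappa_\beta=0$ unless all degrees are even, in which case $t\ge4$ and $u,v\le t/2$.

A cumulant of $j$ variables is a sum of products of moments, with coefficients of total absolute value at most $j^j$. By the law of total cumulance, $\kappa_\beta$ is a sum over at most $t^t$ partitions of the edges. Each summand is the joint cumulant of the conditional cumulants of the blocks, given all $(\xi_n,k_n)$.

The conditional cumulant of a block of size $j$ vanishes unless its edges share an item and its users share a label. Its absolute value is at most $j^j$, and it depends only on those users. By independence, the outer cumulant vanishes unless the blocks connect all $u$ users.

Suppose they do, and consider one product of moments in the outer cumulant. Each moment forces labels to agree along the edges of a spanning forest for its blocks, at a probability cost of $H^{-1}$ per edge. Together these forests connect all the users, so they have at least $u-1$ edges. The product is thus at most $t^tH^{-(u-1)}$ in absolute value. It follows that

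$$|\kappa_\beta|\le t^{3t}H^{-(u-1)} .$$

*Summation.* Put $p=m/M$ and $\lambda=p\sqrt{MN}/H$. Since $H\ge K/3$, we have $\lambda\le\frac12(D+1)^{-17}$. A set $\beta$ is observed with probability at most $p^{|\beta|}$. There are at most $M^{v-1}N^{u-1}t^{2t}$ graphs with parameters $t,u,v$ that contain $e_0$.

As $N\ge H^2$, the sum in (3.2), averaged over $\Omega$, is at most

$$\sum_{t=4}^{D+1}t^{8t+2}p^{t-1}\Big(\frac{MN}{H^2}\Big)^{t/2-1}\le p\sum_{t=4}^{D+1}(t^{17}\lambda)^{t-2}\le p .$$

The entry $e_0$ is itself observed with probability at most $p$. On the scale of $\boldsymbol X$, the expected error is therefore at least $(1-2p)/4$. The hypotheses give $p\le2^{-17}$, which completes the proof. □

## 4. DISCUSSION

The experiments of [2] suggested that AA gives up little accuracy compared with SVD. Theorem 1 shows what its constraints gain in return. With enough users and uniformly sampled items, any fixed accuracy relative to the best AA model can be reached in polynomial time from $O(\log K)$ ratings per user. Theorem 2 shows that hard clustering already requires this order.

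The result has limits. The output is a completed matrix, and extracting an optimal set of exactly $K$ archetypes from it remains a non-convex problem. The powers of $1/\varepsilon$ and the polynomial in (2.1) are large, and we make no claim of practical efficiency. Theorem 3 concerns low degree predictors, so it is evidence for a general computational barrier rather than a proof of one. It remains open whether a similar guarantee holds when users choose which items to rate according to their tastes.
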